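# A SHORT PROOF OF THE EXTREMIZING PROPERTY OF CONDITIONAL EXPECTATION GIVEN A σ-LATTICE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Several problems of maximum likelihood estimation under order restrictions are solved by a least squares fit. Brunk ([4], Theorem 3.2) traced this to one inequality. Let $X$ be square integrable, let $Y$ be its conditional expectation given a σ-lattice, and let $Z$ be square integrable and measurable with respect to that σ-lattice. If $\Phi$ is convex with derivative $\phi$, and $\Delta(x,z)=\Phi(x)-\Phi(z)-(x-z)\phi(z)$, then

$$\int \Delta(X,Z)\,d\mu \;\geq\; \int \Delta(X,Y)\,d\mu+\int \Delta(Y,Z)\,d\mu, \tag{1.1}$$

provided $\Phi(X),\Phi(Y),\Phi(Z)$ are defined and integrable and $\phi(Y),\phi(Z)$ are square integrable. The measure $\mu$ is arbitrary, and $\phi$ may be determined in any way at the corners of $\Phi$.

This note derives (1.1) directly from the definition of $Y$ as a closest point. When $\phi$ is Lipschitz, it suffices to compare $Y$ with

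$$[\,Y-t\phi(Y)\,]+t\phi(Z)$$

for small $t>0$. A truncation and a passage to the limit give the general case. No information about the level sets of $Y$ is used, and finite and infinite measures are treated alike. The five integrability conditions on $\Phi$ and $\phi$ are not needed: the five functions need only be defined and finite.

Section 2 contains the definitions. Section 3 contains the proof, followed by a comparison with earlier arguments, and Section 4 returns to estimation.

**2. Projection on the random variables measurable with respect to a σ-lattice.** Let $(\Omega,\mathfrak A,\mu)$ be any measure space. Random variables are real valued measurable functions, and functions or sets which agree outside a null set are identified. Let $\mathfrak M\subset\mathfrak A$ be a σ-lattice: it contains $\varnothing$, $\Omega$, and all countable unions and intersections of its members. As in [4], $R(\mathfrak M)$ consists of the random variables $U$ with $[U>a]\in\mathfrak M$ for every real $a$, and $L_2(\mathfrak M)=R(\mathfrak M)\cap L_2$.

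We write

$$\operatorname{med}(a,b,c)=(a\wedge b)\vee(b\wedge c)\vee(c\wedge a)$$

for the middle one of three numbers. It is the point nearest to $c$ of the interval with endpoints $a$ and $b$. The median is continuous, and commutes with the maps $u\mapsto y+tu$, $t>0$. The following closure properties are standard.

LEMMA 2.1. *Sums, maxima, minima and medians of members of $R(\mathfrak M)$ belong to $R(\mathfrak M)$. So does $f(U)$, if $U\in R(\mathfrak M)$ and $f$ is a nondecreasing real function on the reals.*

PROOF. The set $[U+V>a]$ is the union over rational $r$ of $[U>r]\cap[V>a-r]$. The sets $[U\vee V>a]$ and $[U\wedge V>a]$ are the union and intersection of $[U>a]$ and $[V>a]$. The set $[f(U)>a]$ is $\varnothing$, or $\Omega$, or of the form $[U>b]$ or $[U\geq b]=\bigcap_n[U>b-1/n]$. ∎

Thus $L_2(\mathfrak M)$ is convex and contains $0$. It is closed in $L_2$, since a convergent sequence has an almost everywhere convergent subsequence, and $U_n\to U$ almost everywhere gives

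$$[U>a]=\bigcup_{j,m}\bigcap_{n\geq m}[U_n>a+1/j].$$

A nonempty closed convex subset of a Hilbert space has exactly one point closest to a given point. For $X\in L_2$, the closest point $Y$ of $L_2(\mathfrak M)$ is by definition $E(X\mid\mathfrak M)$.

If $W\in L_2(\mathfrak M)$ and $0<s\leq1$, then $\|X-Y-s(W-Y)\|^2\geq\|X-Y\|^2$. Expanding, dividing by $s$, and letting $s\to0$, we obtain the usual inequality

$$\int (X-Y)(W-Y)\,d\mu\leq0\qquad\text{for all } W\in L_2(\mathfrak M). \tag{2.1}$$

**3. The extremizing property.** Let $\Phi$ be a real valued convex function on an interval $I$. Let $\phi$ be any determination of its derivative, and $J\subset I$ an interval on which $\phi$ is finite. That is, for $z\in J$, $\phi(z)$ is the slope of a line of support at $z$:

$$\Delta(x,z)=\Phi(x)-\Phi(z)-(x-z)\phi(z)\geq0,\qquad x\in I,\ z\in J.$$

(The function $\Delta$ is now called a Bregman divergence.) Adding $\Delta(y,z)$ and $\Delta(z,y)$ shows that $\phi$ is nondecreasing on $J$.

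THEOREM 3.1. *Let $X\in L_2$, $Y=E(X\mid\mathfrak M)$, and $Z\in L_2(\mathfrak M)$. If $X$ takes its values in $I$, and $Y$ and $Z$ take theirs in $J$, then (1.1) holds, the integrals being understood in $[0,\infty]$.*

This contains Theorem 3.2 of [4]. Indeed, take for $J$ the whole interval on which $\phi$ is finite. Brunk's hypotheses place $Y$ and $Z$ in $J$ almost everywhere, and make the three integrals finite.

PROOF. Set $G=\phi(Z)-\phi(Y)$. From the definition of $\Delta$,

$$\Delta(X,Z)+(X-Y)G=\Delta(X,Y)+\Delta(Y,Z). \tag{3.1}$$

For a nondecreasing function $f$ and a positive integer $k$, set

$$G_k(f)=\operatorname{med}\bigl(0,\ k(Z-Y),\ f(Z)-f(Y)\bigr).$$

Then $|G_k(f)|\leq k|Z-Y|$, so $G_k(f)\in L_2$.

(i) Let $f$ be nondecreasing on the reals, with Lipschitz constant $L$, and set $t=1/(k+L)$. Then

$$Y+tG_k(f)=\operatorname{med}\bigl(Y,\ \ (1-tk)Y+tkZ,\ \ [Y-tf(Y)]+tf(Z)\bigr). \tag{3.2}$$

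Since $tk\leq1$ and $y-tf(y)$ is nondecreasing in $y$, Lemma 2.1 shows that (3.2) belongs to $L_2(\mathfrak M)$. Taking it for $W$ in (2.1) gives

$$\int (X-Y)\,G_k(f)\,d\mu\leq0. \tag{3.3}$$

(ii) At every point of $J$, $\phi$ is the limit of a sequence of such functions $f_n$. For let $s_1,s_2,\dots$ be dense in $J$ and include the countably many discontinuities of $\phi$ and any endpoints belonging to $J$. Let $f_n$ interpolate $\phi$ linearly at the nodes $s_1,\dots,s_n$ and be constant beyond the extreme nodes. At each $s_j$, $f_n$ eventually equals $\phi$. At any other point of $J$, $\phi$ is continuous and the adjacent nodes approach from both sides, so again $f_n\to\phi$. By dominated convergence, with bound $k|X-Y||Z-Y|$, inequality (3.3) holds for $f=\phi$.

(iii) Set $F_k=\Delta(X,Z)+(X-Y)G_k(\phi)$. Since $G_k(\phi)$ lies between $0$ and $G$, identity (3.1) puts $F_k$ between $\Delta(X,Z)$ and $\Delta(X,Y)+\Delta(Y,Z)$. Hence $F_k\geq0$. Wherever $G\neq0$, $Z-Y$ is nonzero and has the sign of $G$. So at each point $G_k(\phi)=G$ for all large $k$. By (3.1), Fatou's lemma and (3.3),

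$$\int[\Delta(X,Y)+\Delta(Y,Z)]\,d\mu\;\leq\;\liminf_k\int F_k\,d\mu\;\leq\;\int\Delta(X,Z)\,d\mu.\qquad∎$$

Since $\Delta(Y,Z)\geq0$, the minimizing property follows.

COROLLARY 3.1. *If $X\in L_2$ has values in $I$ and $Y=E(X\mid\mathfrak M)$ has values in $J$, then $Y$ minimizes $\int\Delta(X,Z)\,d\mu$ among all $Z\in L_2(\mathfrak M)$ with values in $J$.*

The proof also permits bounds to be imposed on the fit. (For finite $\Omega$, problems with bounds go back to van Eeden [10].)

COROLLARY 3.2. *Let $U$ and $V$ be extended real valued measurable functions such that $A=\{W\in L_2(\mathfrak M):U\leq W\leq V\}$ is nonempty. Theorem 3.1 remains true, with the same conditions on the values of $X,Y,Z$, when $Y$ is the closest point of $A$ to $X\in L_2$, and $Z\in A$.*

PROOF. The set $A$ is closed and convex, so (2.1) holds for $W\in A$. The random variable (3.2) lies between $Y$ and $Z$, and therefore belongs to $A$. The rest of the proof is unchanged. ∎

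We turn to the earlier arguments. Identity (3.1) is the one Brunk uses. He treats the two terms of $G$ separately, and the substantial step is the orthogonality relation

$$\int (X-Y)\,\phi(Y)\,d\mu=0. \tag{3.4}$$

It rests on a theorem imported from [3]: $X$ and $Y$ have equal integrals over $[Y\in B]$ whenever this set has finite measure and $B$ is a Borel set not containing $0$. From this theorem (3.4) is reached by approximation with simple functions, after normalizing $\phi(0)$ to $0$ if $0\in I$. The proof above uses neither that theorem, nor (3.4), nor the normalization.

An earlier treatment for probability spaces is in [2], and the textbook statement for finite $\Omega$ is Theorem 1.10 of [1]. Johansen [8] and Brunk and Johansen [5] construct $Y$ as a generalized Radon–Nikodym derivative, the latter by a Hahn decomposition for σ-lattices. Jordan, Mühlemann and Ziegel [9], for finite samples, represent the loss as a mixture of elementary losses and optimize each upper level set. Arnold and Ziegel [11] carry that method to probability spaces. These methods also reach functionals other than the mean, which are not considered here.

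The closest precedent I know for step (i) is Lemma 3.6 of Cavalletti, Sedjro and Westdickenberg [7]. For the cone of monotone functions on the line under a probability measure, they compare $Y$ with $Y\pm t\psi(Y)$, where $\psi$ is smooth with compact support. Density of such $\psi$ in $L_2$ of the distribution of $Y$ then makes $X-Y$ orthogonal to every square integrable function of $Y$. Thus perturbing $Y$ by a small Lipschitz function of itself is a known device. Adapted to σ-lattices, it would give a short proof of Brunk's theorem for finite measures, by way of (3.4).

What is added here is to move in the single direction $\phi(Z)-\phi(Y)$, truncated so as to stay between $Y$ and $Z$. The truncation supplies the dominating function in (ii), so that no density theorem is required. It also supplies the positivity in (iii). Avoiding (3.4) matters for the full theorem, as the next remark shows.

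REMARK 3.1. Relation (3.4) can fail under the hypotheses of Theorem 3.2 of [4]. We use a measure space given in Section 3 of that paper. Let $\Omega=[0,1]$, with a unit mass at $0$ and density $1/\omega$ on $(0,1]$. Let $\mathfrak M$ consist of $\varnothing$ and the subintervals containing $1$, so that $R(\mathfrak M)$ consists of the nondecreasing functions. Let $X(0)=1$ and $X(\omega)=\omega$ for $\omega>0$. Since $\mu(\Omega)=\infty$, every $W\in L_2(\mathfrak M)$ has $W(0)\leq0$. Hence $Y(\omega)=\omega$ on all of $[0,1]$.

Now take $\Phi(x)=\max(-x,0)$, with $\phi(x)=-1$ for $x\leq0$ and $\phi(x)=0$ for $x>0$. With $Z=Y$ all of Brunk's hypotheses hold, but

$$\int(X-Y)\phi(Y)\,d\mu=-1.$$

Adding a nonzero constant to $\phi$ takes $\phi(Y)$ out of $L_2$. So for infinite measures the normalization in [4] needs a supplementary argument. Theorem 3.1 shows that the conclusion stated there is nevertheless correct.

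REMARK 3.2. The hypothesis $Z\in L_2$ cannot in general be omitted from Theorem 3.1. In the same example, $Z\equiv1$ belongs to $R(\mathfrak M)$ and gives $\int\Delta(X,Z)\,d\mu=0$, whereas $\int\Delta(X,Y)\,d\mu=1$.

**4. Applications.** The three extremum problems of [4], Section 4, have $\Omega=\{\omega_1,\dots,\omega_m\}$ (see also [6]). In this case the proof needs neither truncation nor limits. Let $f$ be the polygonal interpolant of $\phi$ at the finitely many values of $Y$ and $Z$. For small $t>0$,

$$Y+tG=[Y-tf(Y)]+tf(Z)\in L_2(\mathfrak M).$$

Then (2.1) gives $\int(X-Y)G\,d\mu\leq0$, and (3.1) gives (1.1).

Let $X(\omega_i)=\bar x_i$ be the mean of a sample of size $n_i$ from a population with mean $\theta(\omega_i)$. The samples are independent, and $\theta$ is known to lie in $R(\mathfrak M)$. Apart from a term free of $\theta$, the negative log likelihood is $\int\Delta(X,\theta)\,d\mu$, with the following choices.

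| Populations | $\mu\{\omega_i\}$ | $\Phi(x)$ | $\Delta(x,\theta)$ |
|---|---|---|---|
| Poisson | $n_i$ | $x\log x$ | $x\log(x/\theta)-x+\theta$ |
| Gamma, known shape $\alpha$ | $\alpha n_i$ | $-\log x$ | $\log(\theta/x)+x/\theta-1$ |
| Normal, known variances $\sigma_i^2$ | $n_i/\sigma_i^2$ | $x^2/2$ | $(x-\theta)^2/2$ |

In the first two cases take $I=J=(0,\infty)$ and suppose $c=\min_i\bar x_i>0$. The function $Y\vee c$ belongs to $L_2(\mathfrak M)$ and is at least as close to $X$ as $Y$ is. By uniqueness $Y\geq c$, so $Y$ has its values in $J$. In all three cases, Corollary 3.1 shows that $E(X\mid\mathfrak M)$ maximizes the likelihood.
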